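# Recycled Sketches in Pivoted QR and Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast randomized algorithms for pivoted QR and LU draw one Gaussian sketch with $\ell$ rows and reuse it for every pivot. Later residuals then depend on the sketch that measures them. Martinsson et al. (2017) left the effect of this dependence unresolved, and the published proofs that it is harmless contain a conditioning error. Using the shared-sketch idea of Bateni et al. (2026), we determine when reuse is safe.

First, reuse is unsafe for QR. On $n\times n$ matrices, the worst-case ratio of the largest residual column to the chosen pivot is $\exp(\Theta(n/\ell))$, when $\ell$ is at least polylogarithmic and the block size is at most $\ell/\ln^3 n$. A slightly weaker lower bound holds for every block size. This disproves the reliability theorem of Xiao, Gu and Langou (2017).

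Second, we repair the algorithm. With a constant number of exact column checks per pivot on average, oversampling $O(\varepsilon^{-2}\log^3 n)$ keeps every pivot within a factor $1+\varepsilon$ of the largest residual column.

Third, reuse is safe for Gaussian elimination. The growth factor is at most $15\,n^{6+(3/4)\ln n}$ for every sketch without a zero column, including a single row of ones.

## 1 Introduction

Column-pivoted QR repeatedly selects the column with the largest residual and regresses the other columns on it (Businger and Golub, 1965). Each selection requires a pass over the remaining matrix, which makes the method much slower than unpivoted QR.

Duersch and Gu (2017) and Martinsson et al. (2017) remove this bottleneck by choosing blocks of pivots from a small sketch $\Omega A$. After each block they update the sketch algebraically and keep the same $\Omega$. This reuse makes pivoting a lower-order cost. Melgaard and Gu (2015) use the same device in Gaussian elimination.

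Martinsson et al. (2017, Remark 3) point out that the orthogonal factor depends on $\Omega$, so rotational invariance does not justify the reuse. They support it by experiments. Xiao et al. (2017, Theorem 2) state a guarantee: oversampling of order $(\varepsilon^2-\varepsilon^3)^{-1}\log(nk/\delta)$ keeps each of the first $k$ pivots within a factor $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$ of the largest residual column, with probability $1-\delta$.

Their proof conditions on the pivot permutation, applies the Johnson–Lindenstrauss lemma, and averages over permutations. However, $\Omega$ is not Gaussian conditional on the permutation. For $A=I$, the event that $j$ is the first pivot says exactly that column $j$ of $\Omega$ is the longest. The same scheme underlies the growth bounds of Melgaard and Gu (2015) and Feng et al. (2017, Lemma 4.1).

Bateni et al. (2026) face a similar dependence in the networked learning model of Kearns et al. (2026), where a chain of regressions shares one sketch. They observe that the sketches obey the same linear recursion as the full vectors, and that all residuals lie in a subspace fixed independently of the sketch. Depth therefore costs nothing. For pivoting, that subspace is the whole column space, which is too large to embed. Our QR results come from finding smaller objects that are still independent of the relevant part of the sketch.

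**Analysis of the standard algorithm.** Our first contribution is the worst-case pivot loss of QR with a recycled sketch. For the upper bound, we apply the fixed-subspace argument to every possible pivot set. For the lower bound, we construct a sparse matrix on which the algorithm steers a large residual toward the kernel of its own sketch. We analyze this run by comparing it with runs on submatrices, which are independent of the deleted columns of $\Omega$.

**Checked-sketch protocol.** Our second contribution is a blocked algorithm in which the sketch only proposes pivots. An exact acceptance test makes the pivots follow a law that does not involve $\Omega$. The sketch then has to preserve only $n^2$ vectors that are independent of it.

**Gaussian elimination.** Our third contribution is a quasi-polynomial growth bound for the rule of Melgaard and Gu. They claimed a bound of this form with high probability for sketches with $\Omega(\log n)$ rows. Ours is deterministic and needs one row. It uses only the fact that the sketch and the matrix undergo the same column operations.

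Section 2 defines the QR algorithm. Sections 3, 4 and 5 give the three results, and the appendices contain the deferred proofs. We work in exact arithmetic. The lower bound is asymptotic, with unoptimized thresholds, and does not predict failure at the sizes used in current software.

### 1.1 Related Work

Recycled sketches are used in recent QR software (Melnichenko et al., 2025) and in CUR approximation (Pritchard et al., 2025). The latter paper raises the possibility that reuse systematically avoids important vectors and reports that this has not been observed. Theorem 3.3 exhibits the phenomenon for QR. Divan and Gilles (2026) avoid the dependence by reserving independent sketch vectors for each pivot. Gilles (2026) derives convergence rates from approximate greedy pivoting, the property that Theorem 4.1 supplies.

Linear sketches can be defeated by adaptive queries (Hardt and Woodruff, 2013). Our construction is closest to the attack of Cherapanamjeri and Nelson (2020), which sums vectors with signs obtained from norm comparisons. In our setting the matrix is fixed before $\Omega$ is drawn, and the algorithm itself makes the comparisons.

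Epperly et al. (2025) use rejection sampling to simulate randomly pivoted Cholesky in blocks. Exact verification of a sketch's suggestions is a known way to hide its randomness (for example, van den Brand et al., 2020). Section 4 combines these ideas with the exponential mechanism of McSherry and Talwar (2007).

Our growth analysis adapts the determinant arguments of Wilkinson (1961) and Foster (1997). Foster proves the bound $1.5\,n^{(3/4)\ln n}$ for rook pivoting, where every pivot dominates both its row and its column. Our pivots need not dominate their rows. Their behavior is closer to adaptive cross approximation (Bebendorf, 2000), where one cross locates the next. Shah and Urschel (2026) show that quasi-polynomial growth actually occurs under complete and rook pivoting.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have columns $a_j$. Unmarked norms are Euclidean or spectral. Until Section 5, $\Omega\in\mathbb R^{\ell\times m}$ has independent $N(0,1)$ entries. We write $\ell=b+p$, where $b\ge1$ is the block size and $p\ge0$ is the oversampling.

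### 2.1 QR with a recycled sketch

At step $t=0,1,\dots$, the algorithm has already chosen $t$ pivots. Let $P_t$ be the orthogonal projector onto their span, and let $r_{t,j}=(I-P_t)a_j$. The current block began at step $t^-=b\lfloor t/b\rfloor$, with the sketch $\Omega(I-P_{t^-})A$.

Within a block, the algorithm runs ordinary pivoted QR on this sketch. Let $\Pi_t$ project $\mathbb R^\ell$ onto the orthogonal complement of the sketch columns chosen at steps $t^-,\dots,t-1$. Its rank $d_t$ satisfies $d_t\ge\ell-(t-t^-)\ge p+1$. The *score* of column $j$ is
$$\mu_{t,j}=\|\Pi_t\Omega r_{t^-,j}\|.$$
The next pivot $j_t$ is the unchosen column of largest score, with ties broken by index.

This is the algorithm of Duersch and Gu (2017) and Xiao et al. (2017). Martinsson et al. (2017) also reorder the pivots inside each block, which does not affect our lower bound. The *pivot loss* is
$$\Lambda=\max_{t<\operatorname{rank}A}\ \frac{\max_j\|r_{t,j}\|}{\|r_{t,j_t}\|}.$$
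Classical pivoted QR has $\Lambda=1$.

### 2.2 Gaussian estimates

We use three standard facts. The first is the Chernoff bound for a $\chi$ variable. For the others, see Vershynin (2012, Corollary 5.35 and Proposition 5.34).

- **(G1)** $\Pr(|\chi_d-\sqrt d|>x)\le2e^{-x^2/2}$ and $\Pr(\chi_d\le a\sqrt d)\le(a\sqrt e)^d$.
- **(G2)** If $u\ge v$, the singular values of a standard Gaussian $u\times v$ matrix lie within $\sqrt v+x$ of $\sqrt u$, with probability at least $1-2e^{-x^2/2}$.
- **(G3)** A standard Gaussian $\xi\in\mathbb R^v$ satisfies $\Pr(\|\xi\|_1<0.7v)\le e^{-v/250}$.

**Lemma 2.1 (Scores along a fixed history).** *Fix $t$ linearly independent pivots independently of $\Omega$. Then $d_t=\ell-(t-t^-)$ almost surely, and $\mu_{t,j}$ is distributed as $\|r_{t,j}\|\chi_{d_t}$.*

*Proof.* Let $V$ be the range of $P_t-P_{t^-}$, a fixed subspace of dimension $t-t^-$. The kernel of $\Pi_t$ is $\Omega V$. Since $r_{t^-,j}-r_{t,j}\in V$, we have $\mu_{t,j}=\|\Pi_t\Omega r_{t,j}\|$. Since $r_{t,j}\perp V$, the vector $\Omega r_{t,j}$ is independent of $\Pi_t$. ∎

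## 3 Analysis of the standard algorithm

We first prove an upper bound. We then describe the hard matrix and state a theorem about the algorithm's trajectory on it, from which the lower bound follows.

**Theorem 3.1 (Upper bound).** *For every $A$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Lambda\le\exp\left(1+\frac{2\ln(n3^{n+1}/\delta)}{p+1}\right).$$

*Proof.* Given $\Omega$, a score is determined by the set of pivots before the block, the set of pivots within it, and the column. There are at most $n3^n$ such triples. Put $x=\ln(n3^{n+1}/\delta)$. By Lemma 2.1 and (G1), with probability at least $1-\delta$, every triple with linearly independent pivots satisfies
$$e^{-1/2-x/d_t}\|r_{t,j}\|\le\frac{\mu_{t,j}}{\sqrt{d_t}}\le\left(1+\sqrt{2x/d_t}\right)\|r_{t,j}\|.$$
On this event the chosen pivots remain linearly independent. Compare the winner with the largest residual column, and use $1+\sqrt{2u}\le e^{1/2+u}$ and $d_t\ge p+1$. ∎

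### 3.1 The hard matrix

Write $\lambda=\ln n$ and assume $\lambda^{24}\le\ell\le n$. Set
$$N=\lceil\ell/\lambda^3\rceil,\qquad \kappa=N/\ell,\qquad B=b\lceil N/b\rceil,\qquad Q=\left\lfloor\frac{n-1}{B+N}\right\rfloor-5,$$
$$\rho=1-\frac{\kappa}{400},\qquad Z_q=2\sqrt\ell\,\rho^q,\qquad \theta_q=\frac{Z_q}{100\ell},\qquad \beta=\frac1{25}\sqrt{\frac{p+1}{\ell}}.$$

Suppose $Q\ge1$. There is a special coordinate $0$, followed by groups $q=0,\dots,Q+4$ of $B$ coordinates each. In each group, $N$ coordinates are *active* and the rest are *fillers*. The columns of $A$ are:

- the *target* $\beta e_0$;
- the two columns $\rho^q(e_i\pm\theta_qe_0)$, for each active coordinate $i$ of group $q$;
- the column $\rho^{q+1/2}e_i$, for each filler $i$ of group $q$.

Pad $A$ with zeros to size $n\times n$. A coordinate $i\ge1$ is *touched* once one of its columns has been chosen. A step is *proper* if it touches a new coordinate.

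**Theorem 3.2 (Trajectory on the hard matrix).** *If $n$ exceeds an absolute constant, the first $QB$ steps are proper with probability at least $1-1/n$.*

The proof is in Appendix A. Of the two columns of an active coordinate, the algorithm prefers the one whose tilt toward $e_0$ increases its score. Projecting out that column shortens the sketch of the target's residual, while the true residual barely changes in length. The target's score falls fast enough that it is not selected.

### 3.2 Main guarantee

**Theorem 3.3 (Lower bound).** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $b\ge1$, $p\ge0$ and $(\ln n)^{24}\le\ell\le n$, and put*
$$\Gamma=c\sqrt{\frac{p+1}{\ell}}\,\exp\left(\frac{cn}{\ell+b\ln^3n}\right).$$
*There are a matrix $A\in\mathbb R^{n\times n}$ and $k<\operatorname{rank}A$ such that, with probability at least $1-1/n$:*

1. *$\Lambda\ge\Gamma$;*
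2. *$\|(I-P_k)A\|\ge\Gamma\,\sigma_{k+1}(A)$;*
3. *the largest residual column after $k$ steps is at least $\Gamma$ times as long as under classical pivoted QR.*

When $b\le\ell/\ln^3n$, Theorems 3.1 and 3.3 place the worst-case loss between $c'e^{c'n/\ell}$ and $Ce^{Cn/\ell}$ for absolute constants $c',C$. In this range, a bounded loss requires a sketch with a number of rows linear in $n$. Parts 2 and 3 show that the low-rank approximation itself is damaged, on a matrix where greedy pivoting does exponentially better. For larger blocks our two bounds do not match.

*Proof.* Since $B+N\le b+2N$ and $\kappa\ge\lambda^{-3}$,
$$\kappa(Q-1)\ge\frac{n-1}{2\ell+b\lambda^3}-7.\tag{1}$$
If $Q<1$, then (1) gives $\Gamma\le1$ for small $c$, and $A=I$, $k=1$ suffices. Otherwise take the hard matrix and $k=QB$, and assume the event of Theorem 3.2.

Write the pivots as $\tau_i(e_i+s_i\phi_ie_0)$. Here $\tau_i$ is the *scale* of coordinate $i$, the sign $s_i$ is $\pm1$, and $\phi_i$ is $\theta_q$ for an active coordinate of group $q$ and $0$ for a filler. Summing over the first $t\le k$ pivots, define
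$$w_t=e_0-\sum_i s_i\phi_ie_i.\tag{2}$$
This vector spans the orthogonal complement of the pivots inside the span of $e_0$ and the touched coordinates. Hence
$$(I-P_t)e_0=w_t/\|w_t\|^2.\tag{3}$$
Also $\|w_t\|^2\le1+N\theta_0^2/(1-\rho)=1.16$. The target's residual therefore has norm at least $\beta/2$ through time $k$.

Let $V$ be the span of $e_0$ and the coordinates of groups $0,\dots,Q-2$. Every column outside $V$ has norm at most $2\rho^{Q-1}$. Those groups contain $k-B$ coordinates, so one of the first $k$ pivots lies outside $V$. Thus $\Lambda\ge\beta/(4\rho^{Q-1})$.

Next, $\dim V\le k$. The rows of $A$ for the remaining coordinates have disjoint supports and norms at most $2\rho^{Q-1}$. Hence $\sigma_{k+1}(A)\le2\rho^{Q-1}$.

Finally, one of the first $k+1$ classical pivots lies outside $V$, and the residual norms of classical pivots are nonincreasing. After $k$ classical steps, every residual column thus has norm at most $2\rho^{Q-1}$.

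All three ratios are at least $\beta/(4\rho^{Q-1})$. By (1), this is at least $\Gamma$ for small $c$. ∎

**Remark 3.4 (Smaller sketches).** Any fixed $b$ with $\ell=\lceil(\ln n)^{24}\rceil$ gives $\Lambda\ge\exp(n^{1-o(1)})$, which contradicts Xiao et al. (2017, Theorem 2). If $\ell=\Theta(\log n)$, apply Theorem 3.3 in dimension $\lfloor\exp(\ell^{1/24})\rfloor$ and pad with zeros. The loss is still superpolynomial in $n$ with probability $1-o(1)$.

## 4 Checked-sketch protocol

The failure in Section 3 occurs because the pivots reveal information about $\Omega$. We now remove that information and keep the blocked structure.

### 4.1 Protocol and main guarantee

Fix $\varepsilon,\delta\in(0,1)$ and let $\alpha=\ln(2n^2/\delta)/\ln(1+\varepsilon)\ge1$. Maintain the sketch as in Section 2.1, and put $\hat r_j=\mu_{t,j}/\sqrt{d_t}$. At step $t$, repeat the following until a column is accepted.

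1. Propose $j$ with probability proportional to $\hat r_j^{\,\alpha}$.
2. Compute $\|r_{t,j}\|$ by applying the current block's Householder reflectors to a copy of that column.
3. Accept $j$ with probability $\min\{1,\tfrac12(\|r_{t,j}\|/\hat r_j)^\alpha\}$.

**Theorem 4.1 (Checked pivoting).** *Suppose $p+1\ge8\alpha^2\ln(4n^2/\delta)$, a quantity of order $\varepsilon^{-2}\log^3(2n/\delta)$. For every $A$ and every block size, with probability at least $1-2\delta$, the protocol has $\Lambda\le1+\varepsilon$ and makes at most $\lceil8n+32\ln(1/\delta)\rceil$ proposals.*

*Proof.* Consider the *ideal process*, which chooses $j$ with probability proportional to $\|r_{t,j}\|^\alpha$ and never consults $\Omega$. At any step, it chooses a residual smaller than $(1+\varepsilon)^{-1}$ times the largest with probability at most $n(1+\varepsilon)^{-\alpha}=\delta/(2n)$. Its loss therefore exceeds $1+\varepsilon$ with probability at most $\delta/2$.

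Call a history *accurate* for $\Omega$ if $\bigl|\hat r_j-\|r_{t,j}\|\bigr|\le\|r_{t,j}\|/(2\alpha)$ for all $j$. The ideal histories are independent of $\Omega$. By Lemma 2.1 and (G1), all of them are accurate except with probability
$$2n^2e^{-(p+1)/(8\alpha^2)}\le\delta/2.$$

At an accurate history, $(\hat r_j/\|r_{t,j}\|)^\alpha\in[1/2,2]$ whenever $r_{t,j}\ne0$. The cap at $1$ in step 3 then has no effect, and each proposal is accepted with probability at least $1/4$. The probability of proposing and accepting $j$ is proportional to $\|r_{t,j}\|^\alpha$.

Conditional on $\Omega$, the two processes thus have the same transition law at accurate histories. Every trajectory that passes only through accurate histories has the same probability under both. So, with probability at least $1-\delta$, the protocol sees only accurate histories and has loss at most $1+\varepsilon$.

Let $M=\lceil8n+32\ln(1/\delta)\rceil$. The probability of making $M$ proposals at accurate histories with fewer than $n$ acceptances is at most $\Pr(\mathrm{Bin}(M,1/4)<M/8)\le e^{-M/32}\le\delta$. ∎

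### 4.2 Comparison with fresh sketches

Assume $m\ge n\ge b$, and count a scalar power or a random draw as one operation. Forming the sketch costs $O(\ell mn)$. Each step costs $O(\ell n)$ on the sketch, each check costs $O(mb)$, and each update between blocks costs $O(\ell bm)$. The total overhead is $O(\ell mn)$, the same order as in the standard algorithm. The remaining matrix is still updated only once per block.

A fresh sketch for each block would cost at least order $mn^2$, as much as the factorization itself. Reserving independent rows for each pivot would make $\ell$ linear in the number of steps. For fixed $b$ and $\varepsilon$, and $\delta=1/n$, the checked protocol has overhead $O(mn\log^3n)$.

## 5 Gaussian elimination with a recycled sketch

Let $A\in\mathbb R^{n\times n}$ be nonsingular, and let $\Omega\in\mathbb R^{\ell\times n}$ be arbitrary. The rule of Melgaard and Gu (2015) starts from $\Psi=\Omega A$ and repeats three operations.

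1. Select the unchosen column whose sketch $\psi_j$ has the largest norm.
2. Take an entry of largest magnitude in that column of the matrix as the pivot.
3. Clear the pivot row from the other unchosen columns by column operations, and apply the same operations to $\Psi$.

Renumber rows and columns so that pivot $t$ is in position $(t,t)$, for $t=1,\dots,n$. Then $A=LU$, where $L$ is unit lower triangular with entries of magnitude at most $1$. Let $S_t$ be the Schur complement before step $t$. The *growth factor* is the largest magnitude of an entry of any $S_t$, divided by $\max_{i,j}|a_{ij}|$.

**Lemma 5.1 (Two entries control each row).** *If $\Omega$ has no zero column, then for every $t<n$,*
$$\max_j|u_{tj}|\le3\max\{|u_{tt}|,|u_{t,t+1}|\}.\tag{4}$$

*Proof.* Before step $t$, the unchosen sketch columns form $\Omega_{:,t:n}S_t$. This matrix is nonzero because $S_t$ is nonsingular. Hence $\nu=\|\psi_t\|=\max_{j\ge t}\|\psi_j\|$ is positive.

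Step $t$ replaces $\psi_j$ by $\psi_j'=\psi_j-(u_{tj}/u_{tt})\psi_t$. Since column $t+1$ is selected next, every $j>t$ satisfies
$$\left(\frac{|u_{tj}|}{|u_{tt}|}-1\right)\nu\le\|\psi_j'\|\le\|\psi_{t+1}'\|\le\left(\frac{|u_{t,t+1}|}{|u_{tt}|}+1\right)\nu.$$
Therefore $|u_{tj}|\le|u_{t,t+1}|+2|u_{tt}|$. ∎

The next theorem, proved in Appendix B, shows that (4) rules out exponential growth.

**Theorem 5.2 (Growth from two-entry control).** *Let $A=LU$ be nonsingular, with $L$ unit lower triangular, $|l_{ij}|\le1$, and $U$ upper triangular and satisfying (4). Then the growth factor is at most $15\,n^{6+(3/4)\ln n}$.*

Together, Lemma 5.1 and Theorem 5.2 give the main result of this section.

**Theorem 5.3 (Growth with any recycled sketch).** *For every nonsingular $A$ and every $\Omega$ without a zero column, the rule above has growth factor at most $15\,n^{6+(3/4)\ln n}$.*

A Gaussian sketch of any size qualifies with probability one. So does $\Omega=(1,\dots,1)$, which selects the column whose sum has the largest absolute value. This deterministic rule adds $O(n^2)$ operations to partial pivoting in the worst case. Its bound has the same leading exponent as Foster's bound for rook pivoting, whose searches can take order $n^3$ comparisons.

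The proof also explains the contrast with QR. In elimination, a large multiplier forces a large change in the sketch, and the next selection responds to it. In QR, a large residual can stay hidden without ever producing a large multiplier.

We do not recover the particular constants claimed by Melgaard and Gu. The symmetric indefinite algorithm of Feng et al. (2017) is not covered by our argument.

## References

- M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, S. Taherijam (2026). Finite-sample and communication-efficient networked information aggregation. arXiv:2611.11032.
- M. Bebendorf (2000). Approximation of boundary element matrices. *Numer. Math.* 86.
- J. van den Brand, Y. T. Lee, A. Sidford, Z. Song (2020). Solving tall dense linear programs in nearly linear time. *STOC*.
- P. Businger, G. Golub (1965). Linear least squares solutions by Householder transformations. *Numer. Math.* 7.
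- Y. Cherapanamjeri, J. Nelson (2020). On adaptive distance estimation. *NeurIPS*.
- R. Divan, M. A. Gilles (2026). Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287.
- J. Duersch, M. Gu (2017). Randomized QR with column pivoting. *SIAM J. Sci. Comput.* 39.
- E. Epperly, J. Tropp, R. Webber (2025). Embrace rejection: kernel matrix approximation by accelerated randomly pivoted Cholesky. *SIAM J. Matrix Anal. Appl.* 46.
- Y. Feng, J. Xiao, M. Gu (2017). Randomized complete pivoting for solving symmetric indefinite linear systems. arXiv:1710.00125.
- L. Foster (1997). The growth factor and efficiency of Gaussian elimination with rook pivoting. *J. Comput. Appl. Math.* 86.
- M. A. Gilles (2026). Convergence rates for pivoted QR and LU. arXiv:2607.26863.
- M. Hardt, D. Woodruff (2013). How robust are linear sketches to adaptive inputs? *STOC*.
- M. Kearns, A. Roth, E. Ryu (2026). Networked information aggregation via machine learning. *SODA*.
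- P.-G. Martinsson, G. Quintana-Ortí, N. Heavner, R. van de Geijn (2017). Householder QR factorization with randomization for column pivoting (HQRRP). *SIAM J. Sci. Comput.* 39. arXiv:1512.02671.
- F. McSherry, K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- C. Melgaard, M. Gu (2015). Gaussian elimination with randomized complete pivoting. arXiv:1511.08528.
- M. Melnichenko et al. (2025). Anatomy of high-performance column-pivoted QR decomposition. arXiv:2507.00976.
- N. Pritchard, T. Park, Y. Nakatsukasa, P.-G. Martinsson (2025). IterativeCUR: large rank-adaptive approximation from a small recycled sketch. arXiv:2509.21963.
- R. Shah, J. Urschel (2026). Entry growth in Gaussian elimination. arXiv:2608.19189.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- J. Wilkinson (1961). Error analysis of direct methods of matrix inversion. *J. ACM* 8.
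- J. Xiao, M. Gu, J. Langou (2017). Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations. *HiPC*. arXiv:1804.05138.

## Appendix A. Deferred proofs for the standard algorithm

Throughout, $n$ is large, and asymptotic notation is uniform in $b$, $p$ and $q$. Note that $\lambda^{-3}\le\kappa\le2\lambda^{-3}$ and $N\ge\lambda^{21}$.

Let $g_i=\Omega e_i$. For any run, define $w_t$ by (2), summing over the pivots that belong to coordinates $i\ge1$, and put $z_t=\Omega w_t$. *Round* $q$ consists of steps $qB,\dots,(q+1)B-1$ and is a union of blocks.

A step is *late* if $d_t<\lambda^8$, and *regular* otherwise. Late steps can occur only if $b>\ell-\lambda^8$. In that case $B=b$, so each round is one block and has at most $\lambda^8$ late steps.

### A.1 Independence by deletion

**Lemma A.1.** *With probability at least $1-1/n$, the following hold for all $t<QB$ and $q<Q$.*

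1. *Every coordinate $i$ untouched before step $t$ satisfies $\bigl|\|\Pi_tg_i\|-\sqrt{d_t}\bigr|\le4\sqrt\lambda$. It also satisfies $|\langle v,g_i\rangle|\le4\sqrt\lambda\,\|v\|$ for $v=\Pi_tz_{t^-}$ and for $v=\Pi_tz_{t^-}-z_{B\lfloor t/B\rfloor}$.*
2. *Let $K$ be the set of active coordinates of group $q$ untouched before step $qB$. If $|K|\ge N-\lambda^{12}$, then $\sum_{i\in K}|\langle z_{qB},g_i\rangle|\ge0.7|K|\,\|z_{qB}\|$.*
3. *We have $\|g_0\|\le2\sqrt\ell$. For every group, the matrix formed by its active vectors $g_i$ has norm at most $2\sqrt\ell$.*
4. *If $b>\ell-\lambda^8$, then $\sum_{i\in W}g_ig_i^\top\succeq(\ell/4)I$ for every set $W$ obtained from groups $q+1,\dots,q+5$ by omitting at most $\lambda^{12}$ coordinates.*

*Proof.* Fix a set $K$ of at most $N$ coordinates. Delete their columns from $A$ and run the algorithm with the same $\Omega$. This run is independent of $(g_i)_{i\in K}$. Deleting unchosen columns does not change any other score. The run therefore agrees with the original one for as long as $K$ is untouched.

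For part 1, take $K=\{i\}$. In the deleted run, $\Pi_t$ and both vectors $v$ are independent of $g_i$. Each of the three inequalities fails with probability at most $2n^{-8}$, and there are at most $n^2$ pairs $(i,t)$.

For part 2, apply (G3) in the deleted run for each possible $K$. The total failure probability is at most $n(n+1)^{\lambda^{12}}e^{-(N-\lambda^{12})/250}=o(1/n)$.

Parts 3 and 4 concern fixed submatrices of $\Omega$. In part 4, $|W|\ge4\ell$. By (G2) with $x=\sqrt\ell/2$, each assertion fails with probability at most $2e^{-\ell/8}$. There are $e^{O(\lambda^{13})}$ assertions. ∎

The rest of the proof is deterministic on this event.

### A.2 One step

**Lemma A.2.** *Let step $t$ belong to round $q<Q$. Suppose that all earlier steps were proper, that $\|z_{t^-}\|\le2Z_q$, and that at most $\lambda^{12}$ coordinates of groups after $q$ are touched. Then step $t$ is proper, and:*

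1. *if it is regular, it touches an untouched coordinate of largest scale, which lies in a group at most $q$;*
2. *if it is late, it touches a coordinate in a group at most $q+\lambda^4$;*
3. *if it touches an active coordinate $i$, then $s_i\langle\Pi_tz_{t^-},g_i\rangle\ge0$.*

*Proof.* Let $y=z_{t^-}/\|w_{t^-}\|^2$. For every coordinate $i$,
$$\phi_i\|y\|\le2\theta_0Z_q=0.08\rho^q.$$
The linear map $a\mapsto\Pi_t\Omega(I-P_{t^-})a$ annihilates all pivots. By (3), it sends $e_0$ to $\Pi_ty$. It sends an untouched $e_i$ to $\Pi_tg_i$.

The unchosen column of a touched active coordinate thus has score $2\tau_i\phi_i\|\Pi_ty\|\le0.16\rho^q$. The target has score at most $2\beta Z_q=0.16\rho^q\sqrt{p+1}$. Every improper choice therefore has score at most $0.16\rho^q\sqrt{d_t}$.

By Lemma A.1(1), the columns of an untouched coordinate have scores
$$\tau_i\|\Pi_t(g_i\pm\phi_iy)\|\in\left[\tau_i(\sqrt{d_t}-5\sqrt\lambda),\ \tau_i(\sqrt{d_t}+5\sqrt\lambda)\right].\tag{5}$$
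Comparing the two signs proves part 3.

At a regular step, the relative error in (5) is at most $5\lambda^{-7/2}=o(\kappa)$. The ratio of a smaller scale to a larger one is at most $\rho^{1/2}\le1-\kappa/800$, so larger scales have larger scores. Since $t<(q+1)B$, some coordinate of a group at most $q$ is untouched. Its score is at least $(1-o(1))\rho^q\sqrt{d_t}$. Hence the step is proper and part 1 holds.

At a late step, let $W$ be the untouched part of groups $q+1,\dots,q+5$. Lemma A.1(4) gives $\sum_{i\in W}\|\Pi_tg_i\|^2\ge d_t\ell/4$, and $|W|\le5\ell$. So some $i\in W$ has $\|\Pi_tg_i\|^2\ge d_t/20$. By convexity of the norm, one of its columns has score at least
$$\rho^{q+6}\sqrt{d_t/20}\ge0.2\rho^q\sqrt{d_t}.$$
The step is therefore proper. By (5), the winner has scale at least $\rho^q/(30\sqrt\lambda)$. Part 2 follows because $\rho^{\lambda^4}\le e^{-\lambda/400}<1/(30\sqrt\lambda)$. ∎

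### A.3 Proof of Theorem 3.2

We prove the following by induction on $q\le Q$. Before step $qB$, every step has satisfied the conclusions of Lemma A.2, every active coordinate of the groups before $q$ is touched, and $\|z_{qB}\|\le Z_q$.

The case $q=0$ is Lemma A.1(3). Assume the claim for some $q<Q$, and write $z=z_{qB}$, $Z=Z_q$ and $\theta=\theta_q$.

**The hypotheses of Lemma A.2 persist.** Proceed step by step through round $q$. A coordinate in a group after $q$ can have been touched only at a late step in one of the last $\lambda^4$ rounds, counting the current one. There are at most $\lambda^{12}$ such steps.

If the round is one block, then $z_{t^-}=z$. Otherwise there are no late steps, and $z_{t^-}-z$ is $\theta$ times a signed sum of active vectors of group $q$. In both cases, Lemma A.1(3) gives
$$\|z_{t^-}-z\|\le2\theta\sqrt{\ell N}=\sqrt\kappa\,Z/50.\tag{6}$$
In particular, $\|z_{t^-}\|\le2Z$.

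**The order of the pivots.** The same count, applied before step $qB$, shows that at most $\lambda^{12}$ coordinates of groups $q,q+1,\dots$ are touched then. Exactly $qB$ coordinates are touched in all. Thus at most $\lambda^{12}$ coordinates of earlier groups remain, and they are fillers. The set $K$ of Lemma A.1(2) has size at least $N-\lambda^{12}$.

Among the first $2N$ steps of the round, we have $d_t\ge\ell-2N\ge\ell/2$, so those steps are regular. By Lemma A.2(1), the round first touches the leftover fillers and then all of $K$. This takes at most $2N$ steps and fits inside the round. Indeed, either $b>\ell-\lambda^8$ and $B\ge2N$, or there are no late steps, no leftover fillers, and $B\ge N$. After that, the regular steps of the round touch only fillers.

**The signs are nearly aligned with $z$.** Suppose step $t$ touches $i\in K$, and let $z'=z_{t^-}$. An earlier step $t'$ of the same block chose a sketch column proportional to $h=g_{i'}+s_{i'}\phi_{i'}y$, with $y$ as in Lemma A.2. It removed from $\Pi_{t'}z'$ a component of length
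$$\frac{|\langle\Pi_{t'}z',h\rangle|}{\|\Pi_{t'}h\|}\le\frac{5\sqrt\lambda\cdot2Z}{\sqrt\ell/2},$$
by Lemma A.1(1) and (5). These components are mutually orthogonal, and there are at most $2N$ of them. Hence
$$\|z'-\Pi_tz'\|\le20\sqrt{2\lambda\kappa}\,Z=O(Z/\lambda).$$
Together with (6), this shows that $u=\Pi_tz'-z$ has norm $O(Z/\lambda)$. Lemma A.1(1) then gives $|\langle u,g_i\rangle|=o(Z)$. By Lemma A.2(3),
$$s_i\langle z,g_i\rangle=|\langle z+u,g_i\rangle|-s_i\langle u,g_i\rangle\ge|\langle z,g_i\rangle|-o(Z).$$

**The target's sketch contracts.** We have $\theta N=\kappa Z/100$ and $|K|=(1-o(1))N$. By Lemma A.1(2) and (3),
$$\begin{aligned}
\Bigl\|z-\theta\sum_{i\in K}s_ig_i\Bigr\|^2
&\le\|z\|^2-2\theta|K|\bigl(0.7\|z\|-o(Z)\bigr)+4\theta^2\ell N\\
&\le\|z\|^2-0.014\,\kappa Z\|z\|+(0.0004+o(1))\kappa Z^2.
\end{aligned}$$
The last expression is convex in $\|z\|\in[0,Z]$. At both endpoints it is at most $(1-\kappa/100)Z^2$. So once $K$ is exhausted, $\|z_t\|\le(1-\kappa/200)Z$.

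Fillers do not change $z_t$. Any active coordinate touched at a late step has $\phi_i\le\theta$. The late steps therefore move $z_t$ by at most
$$\lambda^8\cdot2\theta\sqrt\ell\le\frac{Z}{50\lambda^4}=o(\kappa Z).$$
Thus $\|z_{(q+1)B}\|\le(1-\kappa/400)Z=Z_{q+1}$, which completes the induction. ∎

## Appendix B. Deferred proofs for Gaussian elimination

Normalize $\max_{i,j}|a_{ij}|=1$. Let $x_t=\max_j|u_{tj}|$, and sort these numbers as $x_{(1)}\ge\dots\ge x_{(n)}$.

**Lemma B.1 (Determinant inequality).** *Under the assumptions of Theorem 5.2, for $1\le h\le n$,*
$$\Bigl(\prod_{i\le h}x_{(i)}\Bigr)^{1/h}\le3\sqrt{2h}\,E_h,\qquad E_h=\sqrt h+\sum_{i>h}x_{(i)}.$$

*Proof.* By (4), choose $c(t)\in\{t,t+1\}$ with $|u_{t,c(t)}|\ge x_t/3$, taking $c(n)=n$. Let $H$ index the $h$ largest values $x_t$. Let $T$ consist of either the even or the odd elements of $H$. Put $v=|T|$ and $C=c(T)$, and suppose $v\ge1$.

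Since $T$ contains no consecutive integers, $|C|=v$ and $U_{T,C}$ is upper triangular. Therefore
$$|\det U_{T,C}|\ge\prod_{t\in T}(x_t/3).$$
Define the $h\times v$ matrix
$$X=L_{H,H}U_{H,C}=A_{H,C}-\sum_{i\notin H}L_{H,i}U_{i,C}.$$
The nuclear norm of $A_{H,C}$ is at most $v\sqrt h$. That of the $i$th rank-one term is at most $\sqrt{hv}\,x_i$. Hence $X$ has nuclear norm at most $\sqrt{hv}\,E_h$. By the arithmetic–geometric mean inequality, the product of its singular values is at most $(h/v)^{v/2}E_h^v$.

Now $\det L_{H,H}=1$, and
$$L_{H,H}^{-1}\,[\,L_{H,H\setminus T}\ \ X\,]=[\,I_{H,H\setminus T}\ \ U_{H,C}\,].$$
The right side has determinant $\pm\det U_{T,C}$. Each column of $L_{H,H\setminus T}$ has norm at most $\sqrt h$. The block form of Hadamard's inequality gives
$$\prod_{t\in T}(x_t/3)\le h^{(h-v)/2}(h/v)^{v/2}E_h^v.$$
This also holds for empty $T$, with $(h/v)^{v/2}$ read as $1$.

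Multiply the inequalities for the two parities. Their sizes satisfy $v_1+v_2=h$ and $(h/v_1)^{v_1}(h/v_2)^{v_2}\le2^h$, which proves the lemma. ∎

*Proof of Theorem 5.2.* Define $\eta_{n+1}=n^{3/2}$ and $\eta_i=\max\{i^2x_{(i)},\eta_{i+1}\}$. This sequence is nonincreasing. Since $\sum_{i>h}i^{-2}\le1/h$ and $\eta_{h+1}\ge h^{3/2}$, we have $E_h\le2\eta_{h+1}/h$.

Let $\gamma_h$ be the geometric mean of $\eta_1,\dots,\eta_h$. We claim that
$$\gamma_h\le9h^{3/2}\eta_{h+1}\qquad(1\le h\le n).\tag{7}$$
If $\eta_h=h^2x_{(h)}$, then $\eta_i\le h^2x_{(i)}$ for all $i\le h$. Lemma B.1 then gives $\gamma_h\le6\sqrt2\,h^{3/2}\eta_{h+1}$. Otherwise $\eta_h=\eta_{h+1}$. In that case (7) is immediate for $h=1$, and for $h>1$ it follows by induction from $\gamma_h\le\gamma_{h-1}$.

By (7),
$$\gamma_{h+1}=\gamma_h\,(\eta_{h+1}/\gamma_h)^{1/(h+1)}\ge\gamma_h\,(9h^{3/2})^{-1/(h+1)},$$
and $\gamma_n\le9n^3$. Since $\gamma_1=\eta_1$, comparison with an integral gives
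$$\ln\eta_1\le\ln(9n^3)+\sum_{h=1}^{n-1}\frac{\ln9+\frac32\ln h}{h+1}\le\ln(9n^3)+(\ln9)\ln n+\tfrac34\ln^2n.$$
Finally, $S_t=L_{t:n,t:n}U_{t:n,t:n}$. Each of its entries has magnitude at most
$$\sum_i x_i\le\frac{\pi^2}{6}\,\eta_1\le15\,n^{6+(3/4)\ln n}.\qquad∎$$
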